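# NECESSARY AND SUFFICIENT CONDITIONS FOR CATCHING-UP OPTIMALITY IN CONVEX MODELS WITH FINITELY MANY GOODS AND BOUNDED GAINS

Claude

*Autonomous unpublished manuscript*

We give an exact transversality condition for Gale's catching-up criterion. The model has finitely many goods, compact convex technologies, and concave upper semicontinuous payoffs. Uncertainty, if present, is a finitely branching event tree, and horizons are bounded stopping times. Suppose that rivals can gain only a bounded amount on a candidate path over any interval. Then the candidate is optimal if and only if prices nearly support it when the weight on payoffs is written down to zero in many equal, widely separated installments. No summability, differentiability, strict concavity, interiority, or reachability is assumed. The result characterizes all optimal programs of the deterministic, stationary, undiscounted multisector model when a golden-rule price and a good program exist. If the golden rule is also reachable and expansible, a program is optimal exactly when it is nearly optimal under every slowly declining discount sequence. The characterization can fail with infinitely many goods or with unbounded gains.

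**Keywords:** Dynamic Optimization, Transversality Condition, Catching-Up Optimality

## 1. INTRODUCTION

When payoff sums diverge, the standard notion of optimality is the catching-up criterion of Gale (1967). The usual transversality condition (TVC), that the value of capital tends to zero, is then no longer necessary. It fails on the optimal path of the undiscounted Ramsey model. This paper gives a replacement that is both necessary and sufficient. It applies to compact convex models with finitely many goods and finitely many shocks per period, provided that rivals can gain only a bounded amount on the candidate over any interval. The last section uses it to find how much debt is consistent with a no-Ponzi condition.

Earlier price characterizations are mainly of two kinds. The first requires finite payoff sums. It includes Weitzman (1973), the stochastic theorem of Zilcha (1976), the Banach-space theorem of Coşar and Green (2016), and the continuous-time result of Bosi et al. (2026). The second allows divergent sums but uses enough strict concavity to make good paths converge to a golden rule, as in Gale (1967) and Brock and Majumdar (1988). Michel (1990) states a TVC as a comparison with all finite-loss paths. Kamihigashi (2001, 2003), Belyakov (2017), and Khlopin (2020) give necessary conditions for overtaking criteria.

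To our knowledge, these results do not give a complete price characterization even for Gale's stationary model once strict concavity is dropped. Good paths may then cycle forever, and optimality can differ from the minimization of value losses (Khan and Mitra 2006).

Our main result is a formula. Under the assumptions above, the largest margin by which an infinite path beats the candidate equals a limit of values of finite-horizon problems (Theorem 2). The TVC says that this limit is zero. For deterministic stationary models with a reachable, expansible golden rule, the condition simplifies: a path is optimal if and only if it is nearly optimal for every patient planner, whatever the shape of the discount sequence (Theorem 3).

The intuition is as follows. A planner who learns the date at which the world ends can gain by running down capital just before it. The usual TVC makes this gain vanish at distant dates. Our planner learns only that the end is one of $n$ equally likely, widely separated dates. The new TVC says that this information becomes worthless as $n$ grows.

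Necessity is the hard direction. If the TVC fails, there is for each $n$ a rival that is ahead at $n$ dates, but we need one rival that is ahead infinitely often. A limit of the rivals is of no use, because the dates at which they lead escape to infinity. Nor can one rival be steered onto another, because no reachability is assumed. We show that finiteness of the number of goods forces suitable rivals to pass close to one another, and that convexity pays for the small jumps between them.

## 2. NOTATION AND DEFINITIONS

Time and uncertainty are described by a tree with root $0$. A node $\sigma$ has date $|\sigma|$, probability $\pi_\sigma>0$, and a finite nonempty set of successors $\sigma+$. For a process $z$, let $z_{\sigma+}$ be the list of its values at the successors of $\sigma$, and let $E_\sigma z_+$ be their conditional mean. The deterministic case has one node per date.

There are $d<\infty$ goods. At node $\sigma$ the technology is a set $\Gamma_\sigma\subset \mathbf R^d\times(\mathbf R^d)^{\sigma+}$ and the payoff is $U_\sigma:\Gamma_\sigma\to\mathbf R\cup\{-\infty\}$. Any discounting is included in $U_\sigma$. Two assumptions are maintained throughout.¹

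**A.1.** *Each $\Gamma_\sigma$ is compact and convex.*

**A.2.** *Each $U_\sigma$ is concave and upper semicontinuous.*

A path $y$ is *feasible* if $y_0=\bar x$ and $(y_\sigma,y_{\sigma+})\in\Gamma_\sigma$ for all $\sigma$. The feasible paths form a compact set under node-by-node convergence. Fix a feasible *candidate* $x$ with finite payoffs $u_\sigma$. The gain of $y$ and its cumulative lead are

$$g_\sigma(y)=U_\sigma(y_\sigma,y_{\sigma+})-u_\sigma,\qquad S_T(y)=\sum_{t<T}g_t(y).$$

A *horizon* is a bounded stopping time $\tau$, and $\limsup_\tau f(\tau)$ means $\inf_N\sup_{\tau\ge N}f(\tau)$. Define the *gap*

$$\Delta=\sup_{y\text{ feasible}}\ \limsup_\tau\, E S_\tau(y)\ \ge 0. \tag{1}$$

The candidate is *optimal* if $\Delta=0$. In the deterministic case this is Gale's criterion.²

Take weights $\theta_\sigma\ge0$ and prices $p_\sigma\in\mathbf R^d$. The profit of $(a,a')\in\Gamma_\sigma$ is

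$$\theta_\sigma U_\sigma(a,a')+E_\sigma[p_+\cdot a']-p_\sigma\cdot a,$$

where $0\cdot(-\infty)=0$. Let $\ell_\sigma(\theta,p)\ge0$ be the maximal profit minus the profit of $(x_\sigma,x_{\sigma+})$. Ordinary support prices are those with $\ell_\sigma(1,p)=0$ at all nodes. For weights with finite support, define the least forgone profit

$$C(\theta)=\inf\Big\{\sum_\sigma\pi_\sigma\ell_\sigma(\theta,p)\ \Big|\ p\text{ has finite support}\Big\}.$$

A *schedule* is a list of horizons $0<\tau_1<\dots<\tau_n$. It writes the weight down from one to zero in equal installments:

$$\theta_t=\frac1n\#\{i\mid\tau_i>t\}.$$

Write $C(\tau_1,\dots,\tau_n)$ for the corresponding $C(\theta)$, and put

$$C_n=\limsup_{\tau_1}\ \limsup_{\tau_2}\cdots\limsup_{\tau_n}\,C(\tau_1,\dots,\tau_n).$$

The order of the limits expresses wide separation: each horizon is late relative to the preceding ones. The *installment TVC* is

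$$\lim_{n\to\infty}C_n=0. \tag{2}$$

## 3. SUFFICIENT CONDITIONS FOR THE OPTIMAL PATH

We first identify forgone profit with the gain available to a planner who uses the weights $\theta$.

LEMMA 1. *If $\theta\ge0$ has finite support, then $C(\theta)=\max_y\sum_\sigma\pi_\sigma\theta_\sigma g_\sigma(y)$, where $y$ ranges over feasible paths. In particular,*

$$C(\tau_1,\dots,\tau_n)=\max_y\frac1n\sum_{i=1}^nES_{\tau_i}(y). \tag{3}$$

**Proof.** Take $T\ge1$ such that $\theta$ vanishes from date $T$ on. Choose a transition $(a_\sigma,a'_{\sigma+})\in\Gamma_\sigma$ separately at each node with $|\sigma|<T$. Its mismatch is $\xi_\sigma=a'_\sigma-a_\sigma$, where $a'_0=\bar x$. Let $\psi_T(\xi)$ be the maximum of $\sum\pi_\sigma\theta_\sigma(U_\sigma-u_\sigma)$ over choices with mismatch $\xi$, and $-\infty$ if there are none.

The function $\psi_T$ is concave, upper semicontinuous, and finite at $0$. Such a function satisfies

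$$\psi_T(0)=\inf_p\sup_\xi\Big\{\psi_T(\xi)+\sum_{|\sigma|<T}\pi_\sigma p_\sigma\cdot\xi_\sigma\Big\}$$

(Rockafellar 1970, Theorem 12.2). Extend $p$ by zero from date $T$ on. By telescoping, the supremum equals $\sum\pi_\sigma\ell_\sigma(\theta,p)$. Hence $C(\theta)=\inf_T\psi_T(0)$.

Finally, $\psi_T(0)$ is the maximum over paths that are feasible up to $T$. By compactness and upper semicontinuity, it decreases to the maximum over feasible paths. ■

THEOREM 1. *Under (A.1)–(A.2), $\Delta\le C_n$ for every $n$. Hence the installment TVC implies that $x$ is optimal.*

**Proof.** If $c<\Delta$, some feasible $y$ has $ES_\tau(y)>c$ at arbitrarily late horizons. By (3), every schedule made of these horizons has $C>c$. Thus $C_n\ge c$. ■

For the converse we assume bounded gains. Losses remain unrestricted.

**A.3.** *There is an integrable random variable $K\ge0$ such that, for every feasible $y$, node $\sigma$, and horizon $\tau\ge|\sigma|$,*

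$$E_\sigma\sum_{t=|\sigma|}^{\tau-1}g_t(y)\le K_\sigma:=E_\sigma K.$$

Write $\bar K=EK$. Then

$$ES_\tau(y)\le\bar K,\qquad ES_{\tau'}(y)\le ES_\tau(y)+\bar K\quad\text{for }\tau\le\tau'. \tag{4}$$

The next proposition relates (A.3) and (2) to familiar conditions.

PROPOSITION 1. *Let $p$ be any price process.*

*(i) If $\sum\pi_\sigma\ell_\sigma(1,p)<\infty$ and there is a constant $b$ with $|p_\sigma\cdot(y_\sigma-x_\sigma)|\le b$ for all $\sigma$ and all feasible $y$, then (A.3) holds.*

*(ii) If $\ell_\sigma(1,p)=0$ and $p_\sigma\cdot y_\sigma\ge0$ for all $\sigma$ and all feasible $y$, and $\lim_\tau E[p_\tau\cdot x_\tau]=0$, then $C_n=0$ for all $n$.*

**Proof.** By the definition of $\ell_\sigma$,

$$g_\sigma(y)\le\ell_\sigma(1,p)+p_\sigma\cdot(y_\sigma-x_\sigma)-E_\sigma[p_+\cdot(y_+-x_+)].$$

Summing gives (i) with $K=2b+\sum_t\ell_t(1,p)$. In case (ii) it gives $ES_\tau(y)\le E[p_\tau\cdot x_\tau]$, and (3) applies. ■

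Part (i) covers discounted models with bounded utility, with $p=0$. It also covers good paths of undiscounted stationary models, with $p$ the golden-rule price. Part (ii) shows that one installment is enough when the usual TVC holds.

## 4. NECESSARY CONDITIONS FOR THE OPTIMAL PATH

We now prove that $\limsup_m C_m\le\Delta$ under (A.1)–(A.3). There is nothing to prove if the left side is zero. Otherwise fix

$$0<c<c'<\limsup_m C_m\le\bar K.$$

It suffices to show that $\Delta\ge c$. Choose $\gamma\in(0,1)$ with $\gamma\bar K<c'-c$, and set $M=2\bar K+\bar K/\gamma$.

We attach two accounts to a path. The account $s$ records the lead in excess of $c$, after fair insurance. The account $r$ is collateral against negative values of $s$. Formally, let $Z$ be the set of processes $z=(y,s,r)$ with values in $\mathbf R^{d+2}$ that start at $\bar z=(\bar x,-c,M)$ and satisfy, at every node,

$$\begin{gathered}(y_\sigma,y_{\sigma+})\in\Gamma_\sigma,\qquad E_\sigma s_+\le s_\sigma+g_\sigma(y),\\ E_\sigma r_+\le r_\sigma,\qquad r_\sigma\ge0,\qquad s_\sigma+r_\sigma\ge0.\end{gathered} \tag{5}$$

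These conditions are closed and convex. They bound $z_\sigma$ at each node, because $r_\sigma\le M/\pi_\sigma$, $s\ge-r$, and $Es_t$ is bounded above. Thus $Z$ and its projections $Z_\sigma=\{z_\sigma\mid z\in Z\}$ are compact and convex. Moreover,

$$ES_\tau(y)\ge c+Es_\tau. \tag{6}$$

We therefore seek an element of $Z$ whose account $s$ is nearly nonnegative at infinitely many horizons.

The first lemma produces finitely many such horizons. Given $n$ and a schedule $\alpha=(\tau_1,\dots,\tau_i)$, a *marked path* for $\alpha$ is an element $z\in Z$ together with a counter $J_\sigma\in\{0,\dots,n\}$ such that $J_0=n$ and:

(a) the counter changes only on arrival at a node of one of $\tau_1,\dots,\tau_i$ at which $s\ge0$, and any change is a fall by one;

(b) $s_\sigma\ge-K_\sigma$ wherever $J_\sigma\ge1$.

LEMMA 2. *For each $n\ge1$ there are an integer $I$ and a family of admissible schedules, including the empty one, with two properties. Every admissible schedule of length $i<I$ has admissible extensions with $\tau_{i+1}$ arbitrarily late. Every admissible schedule of length $I$ has a marked path with $J_{\tau_I}=0$.*

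**Proof.** Choose $m$ with $C_m>c'$, so large that

$$I:=\lfloor(1-\gamma)m\rfloor\ge n,\qquad mc'-(\gamma m+1)\bar K\ge mc+n\bar K.$$

Call $(\tau_1,\dots,\tau_i)$, $i\le m$, admissible if the iterated upper limit of $C(\tau_1,\dots,\tau_m)$ over the remaining horizons exceeds $c'$. The extension property is immediate.

Fix an admissible schedule of length $I$ and complete it admissibly to length $m$. By (3), some feasible $y$ has $\sum_{i\le m}ES_{\tau_i}(y)>mc'$. By (4), each term is at most $\bar K$. If $\tau\le\tau_{I+1}$, each of the last $m-I$ terms is also at most $ES_\tau(y)+\bar K$. Since $\gamma m\le m-I\le\gamma m+1$, we obtain

$$\sum_{i\le I}ES_{\tau_i}(y)\ge mc+n\bar K,\qquad ES_\tau(y)\ge-\bar K/\gamma. \tag{7}$$

Let $\tau_{I+1}\to\infty$ and take a limit point of these paths. By upper semicontinuity, it satisfies (7) for every horizon $\tau$. Fix this path $y$. Its payoffs are finite.

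Construct nonincreasing lists $R_i=(R_i(1),\dots,R_i(I-i+1))$ backward, beginning with the empty list $R_{I+1}$. To obtain $R_i$, take conditional expectations of the entries of $R_{i+1}$ at $\tau_i$, and insert $S_{\tau_i}$ in order, after any equal entries. The numbers $c_j=ER_1(j)$ are nonincreasing and sum to $\sum_{i\le I}ES_{\tau_i}$.

Now move forward with a counter that starts at $n$. If the counter is $j\ge1$ just before $\tau_i$, define the benchmark $Q_{\tau_i}=R_i(j)$. There are two cases.

- If $S_{\tau_i}$ was inserted at a position greater than $j$, keep the counter. Then $Q_{\tau_i}=E_{\tau_i}R_{i+1}(j)$.
- Otherwise $S_{\tau_i}\ge Q_{\tau_i}$, and we lower the counter by one. If $j\ge2$, then $Q_{\tau_i}\le E_{\tau_i}R_{i+1}(j-1)$.

The counter never exceeds the length of the next list, so it reaches zero at a horizon $\nu\le\tau_I$. At other nodes before $\nu$, let $Q$ be the conditional expectation of the next benchmark. Then $Q$ is a submartingale up to $\nu$, and

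$$c_n=Q_0\le EQ_\nu\le ES_\nu\le\bar K.$$

The same argument with other initial counters gives $c_j\le\bar K$ for every $j$. If $c_n<c$, then $\sum_jc_j<n\bar K+mc$, contrary to (7). So we may lower $Q_0$ to $c$ and retain the submartingale property.

Set $s=S-Q$ up to and including $\nu$. The inequality for $E_\sigma s_+$ in (5) holds before $\nu$, and (a) holds. Before $\nu$, (A.3) gives $0\le E_\sigma s_\nu\le s_\sigma+K_\sigma$, which is (b).

To continue after $\nu$, put

$$e_\sigma=\sup_{\tau\ge|\sigma|}E_\sigma[S_\sigma-S_\tau]\ge0.$$

Pasting horizons at finitely many nodes shows that $E_\sigma e_+\le e_\sigma+g_\sigma$. With (4) and (7), it also shows that $Ee_\nu\le\bar K+\bar K/\gamma$. Set $s_\sigma=e_\sigma-e_\nu$ strictly after $\nu$. Set $r_0=M$, and $r_\sigma=E_\sigma[K+e_\nu]$ elsewhere. All of (5) now holds. ■

In particular, $Z$ is nonempty. Its projections may be very thin or very large, so we need a scale adapted to each node. Let $H_\sigma$ be the linear span of $Z_\sigma-Z_\sigma$. For $a\in Z_\sigma$, define

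$$N_\sigma(a)=\{\xi\in H_\sigma\mid a+\xi\in Z_\sigma,\ a-\xi\in Z_\sigma\}.$$

Volumes are taken in $H_\sigma$, with volume one if $H_\sigma=\{0\}$.

For each date $t$, consider the function $z\mapsto E\log_2\operatorname{vol}N_t(z_t)$ on $Z$. It is bounded above. It is finite somewhere, because an average of finitely many paths lies in the relative interior of $Z_\sigma$ at every date-$t$ node. Choose $w^t\in Z$ whose value is within one of the supremum, and write $w_\sigma=w^{|\sigma|}_\sigma$. Let $\|\cdot\|_\sigma$ be the norm on $H_\sigma$ with unit ball $N_\sigma(w_\sigma)$.

A *chain* is a path with jumps. It assigns to each node an arrival state $a_\sigma\in Z_\sigma$ and a departure state $\bar a_\sigma\in Z_\sigma$, such that the transition from $\bar a_\sigma$ to $a_{\sigma+}$ satisfies (5). Unless another starting point is specified, $a_0=\bar z$. Its *size* is

$$\Lambda=\sum_t\lambda_t,\qquad\lambda_t=\max_{|\sigma|=t}\|\bar a_\sigma-a_\sigma\|_\sigma.$$

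We write $s_\tau(a)$ for the account on arrival at $\tau$.

LEMMA 3. *Let a chain have size $\Lambda\le1$.*

*(i) There is $z\in Z$ such that $(1+\Lambda)Es_\tau(z)\ge Es_\tau(a)-2M\Lambda$ for every horizon $\tau$.*

*(ii) For every date $t$ and every $\rho>1$,*

$$P\big(\|a_t-w_t\|_t>\rho\big)\le\frac{3d+7}{\log_2\rho}.$$

**Proof.** For each $t$ with $\lambda_t>0$, define a reserve chain $b^t$. It follows $w^t$ until it arrives at date $t$. At each date-$t$ node it jumps to

$$w_\sigma-(\bar a_\sigma-a_\sigma)/\lambda_t\in Z_\sigma,$$

and then follows an element of $Z$ through that state. In the convex combination

$$z=\frac{a+\sum_t\lambda_tb^t}{1+\Lambda}$$

all jumps cancel. Since (5) is closed and convex, $z\in Z$.

The reflection of the reserve's departure state about $w_\sigma$ also lies in $Z_\sigma$, and so has $r\ge0$. Hence the jump at most doubles $r$. The process equal to $2r(b^t)$ through arrival at date $t$, and to $r(b^t)$ afterward, is therefore a nonnegative supermartingale. It follows that $Es_\tau(b^t)\ge-Er_\tau(b^t)\ge-2M$. This proves (i).

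Since $\Lambda\le1$, we can write $z_\sigma=(a_\sigma+b_\sigma)/2$ with $b_\sigma\in Z_\sigma$. Fix $t$ and put $q=(w^t+z)/2\in Z$. At a date-$t$ node,

$$q_\sigma=\tfrac12w_\sigma+\tfrac14a_\sigma+\tfrac14b_\sigma.$$

Let $N=N_\sigma(w_\sigma)$ and $\xi=a_\sigma-w_\sigma$. The convex set $N_\sigma(q_\sigma)$ contains $N/2$ and $\pm\xi/4$. It therefore contains $(N+[-\xi,\xi])/8$. The set $N+[-\xi,\xi]$ contains $\lfloor\|\xi\|_\sigma\rfloor+1$ translates of $N$ with disjoint interiors. Thus

$$\operatorname{vol}N_\sigma(q_\sigma)\ge8^{-(d+2)}\max\{1,\|\xi\|_\sigma\}\operatorname{vol}N.$$

By the choice of $w^t$,

$$E\log_2\max\{1,\|a_t-w_t\|_t\}\le1+3(d+2).$$

Markov's inequality gives (ii). ■

Next we sort states by the number of times the account can still be brought back to a nonnegative level.

LEMMA 4. *There are sets $Z_\sigma\supset B^1_\sigma\supset B^2_\sigma\supset\cdots$ such that, for every $j\ge1$:*

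*(i) $\bar z\in B^j_0$.*

*(ii) Every state in $B^j_\sigma$ has $s\ge-K_\sigma$ and has a continuation without jumps that remains in $B^j$.*

*(iii) From any state in $B^{j+1}_\sigma$, and for any $\lambda>0$, some chain of size at most $\lambda$ reaches a horizon $\tau>|\sigma|$ at which all its arrival states lie in $B^j$ and have $s\ge0$.*

**Proof.** Fix $n$ and use Lemma 2. We assign to each admissible $\alpha$ of length $i\le I$ a marked path $(z^\alpha,J^\alpha)$ with $J^\alpha_{\tau_i}\le I-i$, where $\tau_0=0$.

For $i=I$, use the path in Lemma 2. For $i<I$, take admissible one-step extensions $\alpha_k$ whose last horizons tend to infinity. Pass to a subsequence along which their marked paths converge, and assign the limit to $\alpha$. Properties (a) and (b) pass to the limit, because the added horizon eventually lies beyond any given node. The bound on the counter holds because the added horizon lowers it by at most one.

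Let $B^j_\sigma$ consist of all states $z^\alpha_\sigma$, for all $n$ and $\alpha$, such that $\sigma$ is at or after the last horizon of $\alpha$ and $J^\alpha_\sigma\ge j$. The empty schedule with $n=j$ gives (i). Since $J^\alpha$ is constant after the last horizon, following $z^\alpha$ gives (ii).

For (iii), let the state be $z^\alpha_\sigma$ with $J^\alpha_\sigma\ge j+1$. We use induction on $I-i$, which is positive because $I-i\ge J^\alpha_\sigma$. For large $k$, the last horizon of $\alpha_k$ exceeds $|\sigma|$, and

$$J^{\alpha_k}_\sigma=J^\alpha_\sigma,\qquad\|z^{\alpha_k}_\sigma-z^\alpha_\sigma\|_\sigma\le\lambda/2.$$

Jump to $z^{\alpha_k}$ and follow it to that horizon. Where the counter falls, the state lies in $B^j$ and has $s\ge0$, so we stop. At each of the finitely many other nodes, the state lies in $B^{j+1}$ and comes from the longer schedule $\alpha_k$. Apply the induction hypothesis there, with sizes summing to at most $\lambda/2$. ■

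The lemmas combine to give the main result.

THEOREM 2. *Under (A.1)–(A.3),*

$$\lim_{n\to\infty}C_n=\Delta.$$

*In particular, $x$ is optimal if and only if the installment TVC (2) holds.*

**Proof.** By Theorem 1, it remains to prove that $\Delta\ge c$. Fix $\eta\in(0,1/2)$. For $k\ge1$, put $\eta_k=2^{-k}\eta$ and define $\rho_k$ by $(3d+7)/\log_2\rho_k=\eta_k$.

At each node, partition the ball of radius $\rho_k$ about $w_\sigma$ into *$k$-cells* of diameter at most $\eta_k$. The standard volume bound for separated sets allows this with at most $(1+4\rho_k/\eta_k)^{d+2}$ cells. This bound does not depend on the node.

Let $F_k(j,t)$ be the expected number of $k$-cells at date $t$ that meet $B^j$, and let $f_k(j)=\liminf_tF_k(j,t)$. The numbers $f_k(j)$ are finite, nonnegative, and nonincreasing in $j$. Choose $1\le j_1<j_2<\cdots$ with

$$f_k(j_k)<\inf_jf_k(j)+\eta_k.$$

Call a node *$k$-exceptional* if one of its $k$-cells meets $B^{j_k}$ but not $B^{j_{k+1}+1}$. The probability of these nodes at date $t$ is at most $F_k(j_k,t)-F_k(j_{k+1}+1,t)$. The lower limit of this difference is at most $f_k(j_k)-f_k(j_{k+1}+1)<\eta_k$. Hence

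$$P(\text{the date-}t\text{ node is }k\text{-exceptional})<\eta_k\quad\text{for infinitely many }t. \tag{8}$$

We construct a chain in rounds. Round $k$ starts at a date $t_{k-1}$, with the state in $B^{j_k+1}$ at every *active* node. Initially $t_0=0$ and the root is active, as Lemma 4(i) permits.

At the active nodes, apply Lemma 4(iii) with sizes summing to at most $\eta_k$. This leads to a horizon $\tau_k>t_{k-1}$ at which the active states lie in $B^{j_k}$ and have $s\ge0$. On inactive branches set $\tau_k=t_{k-1}+1$. Choose a date $t_k>\max\tau_k$ that satisfies (8), and continue the active branches within $B^{j_k}$ until $t_k$.

The chain built so far, extended without jumps, has size at most $2\eta<1$. By Lemma 3(ii) and (8), the date-$t_k$ nodes that are $k$-exceptional, or at which the state is outside the ball of radius $\rho_k$, have total probability at most $2\eta_k$. Any active node among them becomes inactive, and its branches remain in $B^1$ forever without jumps.

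At every other active node, the cell containing the state meets $B^{j_{k+1}+1}$. Jump within that cell to a point of $B^{j_{k+1}+1}$. These jumps add at most $\eta_k$ to the size and complete the round. Successive jumps at one node are merged by the triangle inequality.

The resulting chain has size at most $2\eta$. The event $A$ of ever becoming inactive has probability at most $2\eta$. Let $A_k\subset A$ be the event of being inactive at the start of round $k$. Then $s_{\tau_k}(a)\ge-K_{\tau_k}1_{A_k}$. Since $A_k$ is known before $\tau_k$,

$$Es_{\tau_k}(a)\ge-E[K1_A].$$

Lemma 3(i) and (6) now give a single feasible path $y$ with

$$ES_{\tau_k}(y)\ge c-E[K1_A]-4M\eta\quad\text{for every }k.$$

The horizons $\tau_k$ tend to infinity, so the right side is a lower bound for $\Delta$. Since $K$ is integrable, letting $\eta\to0$ gives $\Delta\ge c$. ■

In deterministic models, (A.3) can be dropped if the comparison is limited to rivals whose shortfall is bounded. For $L>0$, define the *$L$-truncated model* by adding two state variables $s$ and $h$. They start at zero and satisfy

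$$s_{t+1}\le s_t+g_t(y),\qquad-L\le h_{t+1}\le\min\{s_{t+1},L\}.$$

The payoff is $h_{t+1}-h_t$ and the candidate is $(x,0,0)$.

COROLLARY 1. *In a deterministic model satisfying (A.1)–(A.2), $x$ catches up with every feasible $y$ such that $\inf_TS_T(y)>-\infty$ if and only if (2) holds in every $L$-truncated model.*

**Proof.** The added variables can be restricted to compact intervals at each date. The truncated model then satisfies (A.1)–(A.3), with $K=2L$. Its gap is the supremum of $\limsup_T\min\{S_T(y),L\}$ over feasible paths with $\inf_TS_T(y)\ge-L$. Apply Theorem 2. ■

## 5. THE OPTIMAL PATH IN STATIONARY MODELS

Now let the model be deterministic, with $\Gamma$ and $U$ independent of time. Suppose there is a golden-rule price, that is, a vector $p^*$ and a number $U^*$ such that the value loss

$$\delta(a,a')=U^*-U(a,a')-p^*\cdot(a'-a)$$

is nonnegative on $\Gamma$. Put $D_T(y)=\sum_{t<T}\delta(y_t,y_{t+1})$. Then

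$$S_T(y)=p^*\cdot(x_T-y_T)+D_T(x)-D_T(y). \tag{9}$$

A path is *good* if $D_\infty(y)<\infty$. Gale (1967) and Brock (1970) give the standard conditions under which such a price and a good path exist.

COROLLARY 2. *In this model, suppose a good feasible path exists. Then $x$ is optimal if and only if (2) holds.*

**Proof.** Sufficiency is Theorem 1. If $x$ is optimal, it is good by (9). Since $\ell_t(1,p^*)\le\delta(x_t,x_{t+1})$, Proposition 1(i) gives (A.3), and Theorem 2 applies. ■

Under one further assumption, the installments need not be equal or widely separated.

**A.4.** *A stock $x^*$ with $\delta(x^*,x^*)=0$ can be reached from $\bar x$ in finitely many steps with finite payoffs. There is a stock $\hat x$ such that the transition $(x^*,\hat x)$, and the transitions $(a,x^*)$ for all $a$ near $\hat x$, are feasible with finite payoffs.*

The second sentence is an expansibility condition: under free disposal one takes $\hat x\gg x^*$. It also holds if $(x^*,x^*)$ is interior to the set where $U$ is finite. The golden rule need not be unique, and good paths need not converge.

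THEOREM 3. *In the deterministic stationary model with a golden-rule price, assume (A.1), (A.2), and (A.4). The following are equivalent.*

*(i) $x$ is optimal.*

*(ii) For every $\varepsilon>0$ there is an $n$ such that no feasible path has $S_T(y)\ge\varepsilon$ at more than $n$ dates.*

*(iii) $C(\theta)\to0$ as $\max_t(\theta_t-\theta_{t+1})\to0$, uniformly over nonincreasing weights with finite support and $\theta_0=1$.*

**Proof.** Condition (iii) implies (2), and hence (i).

Suppose (ii) holds. A good path exists by (A.4), so $x$ is good by (9). Thus $S_T(y)\le K$ for a constant $K$, and

$$\sum_t\theta_tg_t(y)=\sum_{T\ge1}(\theta_{T-1}-\theta_T)S_T(y)\le\varepsilon+nK\max_t(\theta_t-\theta_{t+1}).$$

Lemma 1 gives (iii).

It remains to show that (i) implies (ii). Let $X$ be a compact convex set containing all stocks. For $a,b\in X$, define the cost of a step from $a$ to $b$ by

$$\kappa(a,b)=\min_{(a',b')\in\Gamma}\big\{|a-a'|+\delta(a',b')+|b'-b|\big\}.$$

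This function is nonnegative, is at most $\delta$ on $\Gamma$, and is 1-Lipschitz in each argument.

We first show that cheap sequences can be approximated by feasible paths. Suppose $x^*$ can be reached by date $t_0$. Let $y$ be feasible, let $T>t_0$, and let $(a_t)_{t\ge T}$ be a sequence in $X$ with $a_T=y_T$ and total cost at most $\eta$. Then some feasible $\hat y$ satisfies

$$D_\infty(\hat y)\le D_T(y)+\beta\eta,\qquad|\hat y_t-a_t|\le\beta\eta\quad(t\ge T), \tag{10}$$

where $\beta$ depends only on the model.

Indeed, the minimizers defining $\kappa$ continue $y$ with total loss at most $\eta$ and with jumps $\xi_t$ of total length at most $\eta$. By (A.4) and convexity, $\delta(\cdot,x^*)$ is bounded on a closed ball of some radius $\rho>0$ about $\hat x$. For each nonzero jump, take a reserve with weight $|\xi_t|/\rho$. It goes to $x^*$, waits, arrives at $\hat x$ at date $t$, jumps by $-\rho\xi_t/|\xi_t|$, and returns to $x^*$ forever. The losses of the reserves are uniformly bounded. Mixing as in Lemma 3 cancels the jumps and gives (10).

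Now suppose that (i) holds and (ii) fails for some $\varepsilon$. Since $x$ is good, (9) confines $(y_T,D_T(y))$ to a fixed compact set whenever $S_T(y)\ge\varepsilon$. By the pigeonhole principle, there are feasible paths $y^k$ and dates $k\le T_k<T_k'$, with $S_{T_k}(y^k)\ge\varepsilon$, such that

$$|y^k_{T_k}-y^k_{T_k'}|\to0,\qquad D_{T_k'}(y^k)-D_{T_k}(y^k)\to0.$$

Passing to a subsequence, assume that $y^k_{T_k}\to a$ and that $D_{T_k}(y^k)$ converges.

There are therefore loops from $a$ to $a$ of arbitrarily small cost. Repeating sufficiently cheap loops makes them arbitrarily long as well. Choose a periodic sequence $\zeta^k$ in $X$ with $\zeta^k_{T_k}=a$, period $P_k>T_k$, and cost at most $1/k$ over one period. Along a further subsequence, $\zeta^k_t\to\zeta_t$ for every $t\ge0$. Every step of $\zeta$ has zero cost. Two moves are available.

*Leaving $\zeta$.* From $\zeta_t$ at a fixed date $t$, following $\zeta^k$ reaches $a$ at date $T_k$. The cost is at most $|\zeta_t-\zeta^k_t|+1/k$, which tends to zero.

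*Returning to $\zeta$.* Given $\eta'>0$, choose $N$ so that any $N+1$ points of $X$ include two within $\eta'$ of each other. For $P=P_k$, find $0\le i<j\le N$ with $|\zeta_{iP}-\zeta_{jP}|\le\eta'$. From $a$ at date $T_k$, follow $\zeta^k$ to date $(j-i)P$ and replace its value $\zeta^k_0$ there by $\zeta_0$. Then run through $\zeta_0,\dots,\zeta_{iP}$, and replace the last point by $\zeta_{jP}$. This rejoins $\zeta$ at date $jP$. The cost is at most $N/k+|\zeta^k_0-\zeta_0|+\eta'$, which is below $2\eta'$ for large $k$.

Fix $\eta>0$. Start from $y^k_{T_k}$ with $k$ large, and alternate the two moves with summable costs. We obtain a sequence of total cost at most $\eta$ that equals $a$ at infinitely many of the dates $T_l$. Let $\hat y$ be given by (10). At these dates, (9) gives

$$S_{T_l}(\hat y)\ge\varepsilon-|p^*|\big(|a-y^l_{T_l}|+\beta\eta\big)-\big|D_{T_k}(y^k)-D_{T_l}(y^l)\big|-\beta\eta.$$

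For small $\eta$ and large $k$, this exceeds $\varepsilon/2$ infinitely often, contradicting (i). ■

## 6. DISCUSSION

Coşar and Green (2016) assume that the stock can be discarded while keeping the payoff sum finite. This produces the usual TVC, and it excludes the undiscounted Ramsey model. Theorem 2 dispenses with that assumption, and also with free disposal, interiority, and differentiability. It does not contain their theorem, which allows any Banach space and noncompact technologies. Our prices also support the path only approximately, since exact support prices need not exist without interiority.

Four examples show the limits of Theorem 2.

*No fixed number of installments suffices.* Let the state be $(a,b)\in[0,1]^2$, with $a'+b'\le a$ and payoff $b'-b$. The candidate stays at $(1,0)$. Then $S_T=b_T$ and $\sum_Tb_T\le1$. The candidate is optimal, but $C_n=1/n$.

The next two examples share a construction. Let $W$ be a compact convex set containing $0$. Let $\phi_n$ be continuous linear functions with $\max_W\phi_n=1$ and $\limsup_n\phi_n(q)\le0$ for each $q\in W$. Give each date $T\ge1$ a type $n(T)\le T$, with every positive integer occurring infinitely often. The state is $(q,f,h)$, initially $(0,1,0)$. A point $q\in W$ is chosen in the first transition and never changes. The other constraints are

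$$\min_W\phi_{n(T)}\le h_T\le\phi_{n(T)}(q),\qquad0\le f_T\le f_{T-1}-\frac{\max\{h_T,0\}}{n(T)}.$$

The payoff is $h_{T+1}-h_T$ and the candidate is constant, so $S_T=h_T$.

On any feasible path, only finitely many types have $\phi_n(q)>\varepsilon$. The positive parts of $h_T$ are summable over dates of those types. Hence the candidate is optimal. Yet $h_T=1$ is feasible at any $m$ dates of one type $n\ge m$, so $C_m\ge1$ for every $m$.³

*The number of goods must be finite.* Take $W=\{q\in\mathbf R_+^{\mathbf N}\mid\sum q_n\le1\}$ and $\phi_n(q)=q_n$. Then (A.3) holds with $K=1$. This model embeds in every infinite-dimensional Banach space: send $q$ to $\sum2^{-n}q_ne_n$ for a normalized basic sequence $(e_n)$, setting aside two further members of the sequence for $f$ and $h$.

*Assumption (A.3) cannot be omitted.* Let $W\subset\mathbf R^3$ be the convex hull of $0$ and the points $(1,\xi,\xi^2)$ with $0\le\xi\le1$. Define $\phi_n(1,\xi,\xi^2)=1-16n^4(\xi-1/n)^2$. By Jensen's inequality, $\phi_n(q)>0$ implies $|q_2/q_1-1/n|<1/(4n^2)$. This holds for at most one $n$. The model has five goods.

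*Under uncertainty, horizons cannot be limited to calendar dates.* Toss a fair coin $\omega_n\in\{+,-\}$ at each date $n$. Replace $q$ by two nondecreasing stocks $q^+,q^-$ that start at zero and sum to at most one. Require $0\le h_T\le q_T^{\omega_{n(T)}}$, keep the constraint on $f$, and choose payoffs so that $S_T=h_T-(q_T^++q_T^-)/2$.

Along any fixed type, $Eh_T\to0$. By orthogonality of the tosses, $Eq_\infty^{\omega_n}\to E(q_\infty^++q_\infty^-)/2$. Hence $\limsup_TES_T\le0$ on every feasible path. But investing fully in $q^{\omega_n}$ yields $S_T=1/2$ at any $m\le n$ dates of type $n$. So calendar-date optimality does not imply the calendar-date version of (2).

Several tools in the proofs come from elsewhere. Upper limits over stopping times are those of Dubins and Savage (1965). For general gambling problems, Dubins et al. (1989) compute the resulting value by a transfinite iteration; here convexity and finite dimension allow a single limit in $n$. The sorted lists in Lemma 2 adapt the sequential assignment rule of Derman et al. (1972). The sets $N_\sigma(a)$ are the regions of Macbeath (1952), and maximizing an expected logarithm imitates the numeraire portfolio of Long (1990). Chains are the pseudo-orbits of dynamical systems, and mixing in a reserve path is familiar from Gale (1967). Convex combinations over horizons appear in the necessary conditions of Khlopin (2020).

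## 7. THE NO-PONZI CONDITION IN FISCAL PROBLEMS

Following Sims (1994), Coşar and Green derive the government's no-Ponzi condition from household optimality. The simplest version of the argument gives a condition on the lower limit. If discounted bond holdings eventually stayed above a positive constant, the household could consume that amount and never repay it. We ask how much debt this weak condition allows.

Interpret $y$ as a list of fiscal state variables, such as public assets and deferred spending. Let $U_\sigma$ be the primary surplus discounted to date $0$, and let $\pi$ be pricing probabilities that do not depend on policy. Let $x$ be a policy with zero surplus at every node. An initial debt $b_0$ is *sustainable* if some feasible policy and some process $b$ of discounted state-contingent debt satisfy

$$b_\sigma=U_\sigma(y_\sigma,y_{\sigma+})+E_\sigma b_+,\qquad\liminf_\tau Eb_\tau\le0.$$

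COROLLARY 3. *Under (A.1)–(A.3), the supremum of sustainable initial debts is $\lim_nC_n$.*

**Proof.** The budget constraint gives $Eb_\tau=b_0-ES_\tau(y)$. For any policy with finite surpluses, $b=b_0-S(y)$ satisfies that constraint. Thus $b_0$ is sustainable exactly when $b_0\le\limsup_\tau ES_\tau(y)$ for some feasible $y$. Apply Theorem 2. ■

By (3), $C(\tau_1,\dots,\tau_n)$ is the largest initial debt with which the government can be solvent on average over $n$ announced audits. A single distant audit can overstate debt capacity, because a temporary measure can be timed to meet it. In the first example of Section 6, $n$ audits overstate capacity by exactly $1/n$. Corollary 3 shows that this overstatement always vanishes as the number of widely separated audits grows, provided the fiscal technology is compact and convex, has finitely many state variables, and yields bounded gains.

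## NOTES

1. If technologies are closed and the stocks reachable at each node are bounded, compactness is obtained by intersecting each $\Gamma_\sigma$ with a large box. No bound uniform in time is required.

2. Under uncertainty, (1) is at least as demanding as catching up in expectation at calendar dates. The two criteria coincide when $E\sum_t\max\{g_t(y),0\}<\infty$ for every feasible $y$.

3. This uses only the inequality "$\ge$" in (3), which follows by telescoping for any linear prices, in any dimension.
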